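# On Slow Convergence of Damped Convex Minorant Algorithms for Interval Censored Data

Claude

*Autonomous unpublished manuscript*

**Summary**

Damping is known to make the convex minorant algorithm converge to the non-parametric maximum likelihood estimator. We prove that, for ordinary random samples of size $n$, it can leave the number of iterations polynomially large.

Our main result concerns smooth models with two inspection times that can be arbitrarily close, and a fixed smooth initial guess that is too low in an explicit sense. Up to logarithmic factors, the expected number of iterations is at least $n^{2/3}$ for the usual line searches. It is at least $n^{1/3}$ for the damping of Aragón and Eberly, with arbitrary steplengths. Both bounds come from an event of probability at least $c(\ln n)^{-6}$.

We also treat current status data with one exact observation, at which the initial guess is wrong and has small mass. With probability tending to one, order $n$ iterations are needed even to reach a fixed accuracy in the average loglikelihood. This order is sharp.

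*Key words and phrases.* Average case complexity, convex minorant, EM algorithm, interval censoring, line search, Newton–Jacobi method.

## 1 Introduction

The two classical methods for computing the non-parametric maximum likelihood estimator (NPMLE) from interval censored data are the EM algorithm of Turnbull (1976) and Groeneboom's convex minorant (CM) algorithm (Groeneboom and Wellner, 1992). Aragón and Eberly (1991) interpreted the latter as a Newton–Jacobi method and studied its local convergence. They found that it can fail from most initial guesses, and they proposed damping. Jongbloed (1998) proved global convergence with a line search.

The CM algorithm has long been regarded as much faster than EM; see Pan and Chappell (1998). Simulations also favor alternating the two (Wellner and Zhan, 1997; Zhang and Jamshidian, 2004). Zhao (2022) gave a global rate for EM. We know of no earlier lower bound for the number of CM iterations on random samples.

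The estimation problem is as follows. Event times $X_i$ with distribution $F$ are independent of inspection times $T_i\le U_i$. For $i=1,\dots,n$ we learn which of $(-\infty,T_i]$, $(T_i,U_i]$, $(U_i,\infty)$ contains $X_i$. Time is rescaled so that the inspections lie in $[0,1]$; thus $F(0)$ may be positive.

Let $t_1\le\dots\le t_m$ be the finite endpoints of the observed intervals. Each observation is a pair of indices $(l,r)$ with $0\le l<r\le m+1$, and each index in $\{1,\dots,m\}$ belongs to exactly one observation. An observation is *left censored* if $l=0$, *right censored* if $r=m+1$, and *linking* otherwise. The NPMLE maximizes

$$\phi(x)=\sum_{(l,r)}\ln(x_r-x_l)\quad\text{over}\quad S=\{x:0=x_0\le x_1\le\dots\le x_m\le x_{m+1}=1\}.\tag{1}$$

We measure accuracy by the *deficit* $\delta(x)=\max_S\phi-\phi(x)$.

The obstruction we find is not visible in the Hessian at the maximum. When many variables need to rise, they can squeeze a short linking interval in front of them. Its endpoints then receive enormous weights and hardly move, and the order constraints prevent the other variables from passing.

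Section 2 describes the algorithms and gives an upper bound. Section 3 establishes the trap and applies it to data with one exact observation (Theorem 5). Section 4 gives a comparison principle that controls the iterates away from the trap. The main result, for two inspection times, is Theorem 7 in section 5. The letters $c,C$ denote positive constants that do not depend on $n$.

## 2 Damped Convex Minorant Algorithms

Let $x\in S$ with $\phi(x)>-\infty$. Write $q_v=q_v(x)$ for the probability $x_r-x_l$ of the observation to which $v$ belongs. Then $g_v=\partial\phi/\partial x_v$ equals $1/q_v$ at a right endpoint and $-1/q_v$ at a left endpoint. The weights are $w_v=-\partial^2\phi/\partial x_v^2=q_v^{-2}$. For $0<\beta\le1$ put

$$M_\beta(x)=\arg\max_{y\in S}\sum_{v=1}^m\Big[\beta g_v(y_v-x_v)-\tfrac12w_v(y_v-x_v)^2\Big].$$

Its components are the slopes of a greatest convex minorant, truncated to $[0,1]$. There are two forms of damping:

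$$x^{(k+1)}=x^{(k)}+\alpha_k\big(M_1(x^{(k)})-x^{(k)}\big),\tag{2}$$

$$x^{(k+1)}=M_{\beta_k}(x^{(k)}).\tag{3}$$

Jongbloed uses (2), and the program of Aragón and Eberly uses (3). A run is *admissible* if its steplengths lie in $(0,1]$ and its iterates have finite loglikelihood. The steplengths may depend on the data in any way.

**Lemma 1** *Let $y=M_\beta(x)$, $d=y-x$, $1\le a\le b\le m$ and $y_a=y_b$. The sum $\sum_{v=a}^b(\beta g_v-w_vd_v)$ is nonpositive if $y_b<y_{b+1}$, and nonnegative if $y_{a-1}<y_a$.*

**Proof.** In the first case $y_a,\dots,y_b$ can be raised together within $S$. In the second they can be lowered together. □

The next lemma shows that the usual line searches take long steps. It also gives an upper bound, by comparison with a Frank–Wolfe direction (cf. Zhao and Freund, 2023). Let $\nu$ be the least size of a set of indices that contains, for each observation $(l,r)$, some $j$ with $l<j\le r$.

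**Lemma 2** *If $d=M_1(x)-x$, then $g\cdot d\ge\sum w_vd_v^2$ and*

$$\frac{d}{d\alpha}\phi(x+\alpha d)\ge\Big(1-\frac{2\alpha}{1-\alpha}\Big)\,g\cdot d,\qquad 0\le\alpha<1.\tag{4}$$

*Suppose that $\delta(x^{(0)})\le An$ and that each step of (2) gains at least as much as the steplength $1/4$ would. Then $\delta(x^{(k)})\le C_A\,\nu n^2/k$.*

**Proof.** The first inequality is the optimality of $M_1(x)$ in the direction of $x$. For an observation with probability $q$, put $\Delta=d_r-d_l$. Then $\Delta\ge-q$, and $\sum\Delta^2/q^2\le2\sum w_vd_v^2$. The derivative in (4) equals $g\cdot d-\alpha\sum\Delta^2/[q(q+\alpha\Delta)]$, which proves (4). In particular, the steplength $1/4$ gains at least $g\cdot d/12$.

Let $\Phi_j$ be the sum of $1/q$ over the observations with $l<j\le r$, and choose $j$ with the largest value $\Phi$. Jensen's inequality gives $\delta(x)\le n\ln(\Phi/n)$. The vertex $z_v=1\{v\ge j\}$ of $S$ satisfies

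$$g\cdot(z-x)=\Phi-n,\qquad \sum w_v(z_v-x_v)^2\le2\nu\Phi^2.$$

Comparing $M_1(x)$ with $x+s(z-x)$, where $s=(\Phi-n)/(2\nu\Phi^2)\in[0,1]$, we get

$$g\cdot d\ge\frac{(1-n/\Phi)^2}{4\nu}\ge\frac{(1-e^{-\delta(x)/n})^2}{4\nu}.$$

Hence $1/\delta$ increases by at least $1/(C_A\nu n^2)$ at each step. □

By (4), exact line search in (2) gives $\alpha_k\ge1/3$. Halving until the likelihood does not decrease gives $\alpha_k\ge1/4$. A Goldstein–Armijo rule either takes the full step or requires the gain to be at most $(1-\epsilon)\alpha\,g\cdot d$, so it gives $\alpha_k\ge\epsilon/3$.

For EM we use Corollary 1 of Zhao (2022): if all initial masses $x^{(0)}_j-x^{(0)}_{j-1}$ are at least $p_0>0$, then

$$\delta(x^{(k)}_{\rm EM})\le\frac{n\ln(1/p_0)}{k+1}.\tag{5}$$

The last lemma of this section converts an error in the distribution into a deficit. It is a standard bracketing argument, as in Wong and Shen (1995). We write $\phi(H)$ for the loglikelihood of a distribution function $H$.

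**Lemma 3** *Let $T$ and $U$ have bounded densities, and fix $0<z<z'$. Suppose $F(s_n)\ge z'$ and $\pi_n=P(s_n\le T\le s_n')\ge n^{-2/5}$. For large $n$, with probability at least $1-e^{-cn\pi_n}$, every $H$ with $H(s_n')\le z$ satisfies $\phi(H)\le\phi(F)-cn\pi_n$.*

**Proof.** Round times and values to a grid of mesh about $n^{-1/2}$. This covers all such $H$ by $e^{C\sqrt n}$ brackets $H^-\le H\le H^+$ with $\int_0^1(H^+-H^-)\le Cn^{-1/2}$. We may take $H^+\le z$ on $[0,s_n']$.

For a bracket let $\bar p=(H^+(T),\,H^+(U)-H^-(T),\,1-H^-(U))$, and let $p$ be the three true conditional probabilities. The square root of the ratio $\bar p/p$ at the observed outcome has mean at most

$$E\sum_j\sqrt{\bar p_jp_j}\le1+Cn^{-1/2}-\tfrac12(\sqrt{z'}-\sqrt z)^2\pi_n.$$

Apply Markov's inequality to the product over the sample, and sum over the brackets. □

## 3 Traps

**EXAMPLE 1.** This example only illustrates the mechanism. Consider

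$$\psi(x)=n\ln x_1+n\ln(1-x_1)+\ln(x_2-x_1)+\ln(1-x_2).$$

At the maximum, the Jacobi matrix has spectral radius $O(n^{-1/2})$, so local convergence is very fast. Now take $x_1$ near $1/4$ and $q=x_2-x_1$ of order $1/n$, and put $P=n/x_1-n/(1-x_1)$. The Newton–Jacobi step raises $x_2$ by about $q$, and $x_1$ by about $Pq^2-q$. The two speeds agree at $q=2/P$, where both variables advance by order $1/n$ per iteration.

We now give a general form of this effect. Fix $0<\gamma<1$ and $K\ge1$. Let $(l,r)$ be the linking observation with the smallest right endpoint, and let $1\le a<l$. Put $N=l-a$ and $J=r-l-1$, and assume

$$r\le KN,\qquad J\le\gamma^2N/8.\tag{6}$$

Given $\kappa>0$, call $x$ *loaded* if $x_a\ge\gamma$ and

$$\sum_{a\le v\le b,\ v\ne l}(g_v-\kappa w_v-\gamma)\ge0\qquad\text{for all }a\le b<r.\tag{7}$$

Along a run write $q^{(i)}=x_r^{(i)}-x_l^{(i)}$ and $Q^{(i)}=x_r^{(i)}-x_a^{(i)}$.

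**Lemma 4** *There is $C=C(\gamma,K)$ with the following property. Let $k\ge1$, and let $x^{(0)},\dots,x^{(k-1)}$ be loaded iterates of an admissible run.*

- *For (2), put $e_k=2Q^{(0)}+CN(q^{(0)})^2+Ck/N$ and assume $e_k<\kappa$.*
- *For (3), put $e_k=2Q^{(0)}+Ck/N$ and assume $2e_k+4Je_k^2/\gamma\le\kappa$.*

*Then $Q^{(k)}\le e_k$ and $x_r^{(k)}\le x_r^{(0)}+e_k$.*

*If, in addition, $(l,r)$ is the only linking observation, $m\le KN$, and $x_r^{(i)}\le1-\gamma$ for $i<k$, then $x_l^{(k)}\ge x_l^{(0)}-e_k$.*

**Proof.** Let $x$ be loaded. Put $y=M_\beta(x)$, $d=y-x$, $q=x_r-x_l$ and $Q=x_r-x_a$.

*The motion of $x_r$.* Suppose $d_r>0$, and let $j$ be the first index with $y_j=y_r$. Lemma 1 gives

$$d_r/q^2\le\beta/q+\sum_{v=j}^{r-1}(\beta g_v-w_vd_v).$$

Here $d_v>0$, so left endpoints contribute negative terms. All right endpoints in the sum are left censored. Their terms $(\beta x_v+x_v-y_r)/x_v^2$ are negative if $x_v\le\gamma/2$, and at most $2\beta/\gamma$ otherwise. Therefore, whatever the sign of $d_r$,

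$$d_r\le\beta(q+2KNq^2/\gamma),\qquad\text{and}\qquad d_r\le\beta(q+2Jq^2/\gamma)\ \text{ if }y_l<y_r.\tag{8}$$

*The motion of $x_a$.* Suppose $y_a<y_r$, and let $b<r$ be the last index with $y_b=y_a$. Let $W$ be the sum of $w_v$ over $a\le v\le b$, $v\ne l$. On this block $d_v\le d_a$. If $b<l$, then Lemma 1 and (7) give $d_aW\ge\beta\kappa W$. If $b\ge l$, they give

$$d_aW+d_l/q^2\ge\beta(\kappa W+\gamma N-1/q).$$

Consequently, whenever $y_a<y_r$,

$$d_a\ge\beta\kappa,\qquad\text{or}\qquad y_a=y_l\ \text{ and }\ d_a\ge d_l\ge\beta(\gamma Nq^2-q).\tag{9}$$

Put $\tau=9/(2\gamma N)$, which is the maximum of $3q-\gamma Nq^2/2$ over $q$.

*Damping (2).* Here $\beta=1$. Suppose that

$$Q+q+2KNq^2/\gamma<\kappa.\tag{10}$$

Since $d_a\le Q+d_r$, (8) excludes the first alternative in (9). So either $y_a=y_r$ or, by (6), (8) and (9),

$$y_r-y_a=q+d_r-d_l\le3q-\gamma Nq^2/2\le\tau.$$

Let $\theta_i=\prod_{j<i}(1-\alpha_j)$. By induction,

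$$q^{(i)}\le\theta_iq^{(0)}+\tau,\qquad Q^{(i)}\le\theta_iQ^{(0)}+\tau\qquad(i\le k),$$

because these bounds and $e_k<\kappa$ imply (10) when $C$ is large enough. Since $\sum\alpha_i\theta_i\le1$, summing (8) gives

$$x_r^{(k)}-x_r^{(0)}\le q^{(0)}+k\tau+\frac{4KN}{\gamma}\big((q^{(0)})^2+k\tau^2\big)\le e_k.$$

Under the additional hypotheses, the mirror image of (8) gives $d_l\ge-(q+2KNq^2/\gamma)$. The same summation then bounds $x_l^{(0)}-x_l^{(k)}$.

*Damping (3).* Admissibility forces $y_l<y_r$. Thus $d_r\le\beta s$, where $s=q+2Jq^2/\gamma$. If $2s\le\kappa$, both alternatives in (9) give $d_a\ge2\beta s-\tau$, by (6). Hence each of $Q$, $x_r+Q$ and $-x_a$ increases by at most $\tau$ in this step.

Inductively $q^{(i)}\le Q^{(i)}\le Q^{(0)}+i\tau\le e_k$, so the condition $2s\le\kappa$ persists. Both $x_r^{(k)}-x_r^{(0)}$ and $x_l^{(0)}-x_l^{(k)}$ are therefore at most $Q^{(0)}+k\tau$. □

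To verify (7) we use the *ladder principle* from the theory of random walks. Attach a number to each index, and suppose the sum over $s<t_v\le t$ is positive for every $t\in[s',s'']$. Then there is an index $a$ with $s<t_a\le s'$ such that every sum from $a$ to an index $b\ge a$ with $t_b\le s''$ is positive. Indeed, take the index following the last minimum of the partial sums, counting the empty sum.

In the next theorem, an exact observation at $t^*$ is a linking observation with $r=l+1$ and $t_l=t_r=t^*$. Its probability is the mass at $t^*$.

**Theorem 5** *Let the data be $n$ current status observations ($T_i=U_i$) and one exact observation at $t^*\in(0,1)$. Let $F$ be continuous, and let the density of $T$ be bounded and bounded away from zero on $[0,1]$. Suppose that, in probability,*

$$\max_{1\le v\le m}|x_v^{(0)}-G(t_v)|\to0,\qquad\sqrt n\,q^{(0)}\to0,$$

*where $G$ is continuous, $0<G(t^*)<1$ and $G(t^*)\ne F(t^*)$. Then, with probability tending to one, every admissible run of (2) or (3) satisfies*

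$$\delta(x^{(k)})\ge cn\qquad\text{for all }k\le cn.$$

**Proof.** By reflection we may assume $z=G(t^*)<F(t^*)$. Choose $\eta>0$ with $0<z-\eta$ and $z+\eta<F(t^*)$. If $v<l$ and $|x_v-z|\le\eta$, then $g_v-\kappa w_v-\gamma$ is at least

$$\zeta_v=\frac{1\{v\text{ left censored}\}}{z+\eta}-\frac{1\{v\text{ right censored}\}}{1-z-\eta}-C\kappa-\gamma,$$

where $C$ depends only on $z$ and $\eta$. Fix $\kappa$ and $\gamma\le\min(z-\eta,1-z-\eta)$ so small that the conditional mean of $\zeta_v$ is positive at time $t^*$. Then fix $u>0$ so small that, on $[t^*-u,t^*]$, this mean is positive, $F>z+\eta$, and $G$ varies by less than $\min(\kappa,\eta)/20$.

The following holds with probability tending to one. By the uniform law of large numbers and the ladder principle, there is an index $a$ with $t^*-u<t_a\le t^*-u/2$ such that $\sum_{v=a}^b\zeta_v>0$ for $a\le b<l$. Also $N\ge cn$ and $J=0$. Thus (6) holds, and $m\le KN$, for a constant $K$.

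Any iterate with $z-\eta\le x_a\le x_r\le z+\eta$ is now loaded. For $k\le cn$ with $c$ small, we have $e_k\le\min(\kappa,\eta)/4$. Lemma 4 gives inductively

$$z-\eta\le x_l^{(0)}-2e_k\le x_a^{(k)}\le x_r^{(k)}\le x_r^{(0)}+e_k\le z+\eta.$$

Apply Lemma 3 to the current status observations and the interval $[t^*-u,t^*-u/2]$. Their loglikelihood at $x^{(k)}$ is at least $cn$ below its value at $F$, and the exact observation adds a nonpositive term. On the other hand, mix $F$ with a mass $1/n$ at $t^*$. The full loglikelihood of this mixture is within $O(\ln n)$ of the current status loglikelihood of $F$. Hence $\delta(x^{(k)})\ge cn$. □

The equally spaced guess $x_v^{(0)}=v/(m+1)$ is covered whenever $P(T\le t^*)\ne F(t^*)$. For this guess $\delta(x^{(0)})=O(n)$, and the data have $\nu\le3$. By Lemma 2, exact line search or the fixed steplength $1/4$ reaches deficit $\epsilon n$ in $O(n/\epsilon)$ iterations. So for small fixed $\epsilon$ the number of iterations is exactly of order $n$. By (5), EM needs only $O(\epsilon^{-1}\ln n)$ iterations from the same guess.

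## 4 Barriers

From now on we assume:

**(A)** The pair $(T,U)$ has a continuous positive density $p$ on $\{0\le t\le s\le1\}$, and $F$ has a continuous positive derivative on $[0,1]$.

Under (A), condition (7) involves variables far from the trap, and we must keep those variables from falling. For $\lambda>0$ define

$$R(z)=\frac{z+2\lambda}{(z+\lambda)^2},\qquad L(z)=\frac1{\min(z,4\lambda)},$$

so that $R(z)\le1/z\le L(z)$. Let $B\in C^1[0,1]$ satisfy $B'>0$, $B(0)>0$ and $B(1)<1$. We call $B$ a *barrier* if, for some $\lambda$, the function

$$\begin{aligned}\Gamma_B(t)={}&\int_t^1p(t,s)\big[F(t)R(B(t))-(F(s)-F(t))L(B(s)-B(t))\big]\,ds\\&+\int_0^tp(s,t)\big[(F(t)-F(s))R(B(t)-B(s))-(1-F(t))L(1-B(t))\big]\,ds\end{aligned}$$

is positive on $[0,1]$. If $R(z)$ and $L(z)$ are replaced by $1/z$, this is the gradient of the expected loglikelihood at $B$. Thus a barrier is a guess that is too low, with a margin that allows for overshooting. The function $\Gamma_B$ is continuous, and it changes uniformly little under small $C^1$ changes of $B$.

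**EXAMPLE 2.** Before rescaling time, let $X$ be uniform on $[0,1]$, and let $T\le U$ be the order statistics of two independent uniform variables on $[1/2,1]$. We show that $B(t)=\sigma(t-1/4)$ is a barrier for $0<\sigma\le1$.

Take $\lambda=\sigma/8$, and put $i=t-1/2$ and $j=1-t$. Using $1-B(t)\ge\sigma(j+1/4)$, integration gives

$$\frac\sigma8\Gamma_B(t)\ge j\Big[\frac{t^2}{(t-1/8)^2}-1\Big]+\frac{i^2}{i+1/8}-\frac{ij}{\min(j+1/4,\,1/2)}.$$

For $t\le3/4$ this is at least $0.88j^2+\frac83i^2-2ij>0$. For $t\ge3/4$ it is at least $(\frac23-\frac12)i>0$.

Theorem 7 below therefore covers every continuously differentiable guess with $0<G(1/2)\le1/4$ and $G'\ge4G(1/2)$ on $[1/2,1]$. One such guess is $G(t)=t^2$.

Put

$$\Lambda=\ln n,\qquad\mu=n^{-1/3}\Lambda^{-3},\qquad\mu'=\mu\max B',\qquad\rho=n^{-2/3}\Lambda^6.$$

**Lemma 6** *Assume (A), and let $B$ be a barrier. There is $\eta>0$ such that the following holds with probability tending to one, even if one arbitrary observation is added to the sample.*

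*Let $0\le s_0\le\eta/2$ and $\sigma\le\eta$. Suppose $x_v\ge B(t_v)+\sigma$ whenever $t_v\ge s_0$. If $x'$ is obtained from $x$ by $k$ steps of (2) or (3), then*

$$x_v'\ge B(t_v)+\sigma-k\rho-\mu'\qquad\text{whenever }t_v\ge s_0+\mu.$$

*The last iterate $x'$ need not have finite loglikelihood.*

**Proof.** Give each index a score that does not depend on the iterates:

$$\xi_v=\begin{cases}R(B(t_v)+\eta)&\text{for a left censored observation},\\R(B(t_v)-B(s)+\eta)\,1\{s>\eta\}&\text{for a linking observation }(s,t_v],\\-L(\max\{\rho,\,B(s)-B(t_v)-\mu'\})&\text{for a linking observation }(t_v,s],\\-L(1-B(t_v)-\eta)&\text{for a right censored observation}.\end{cases}$$

*Ladder indices are dense.* Consider the mean score per observation and per unit of time at $t$. In the third case, the intervals with $B(s)-B(t)\le2\mu'$ contribute $O(\mu^2/\rho)=o(1)$. On the remaining intervals the integrand is bounded. Hence the mean tends to $\Gamma_B(t)$, uniformly in $t$, as $n\to\infty$ and then $\eta\to0$. Fix $\eta<1-B(1)$ so that the mean is at least $c$ for large $n$. The corresponding mean of $|\xi_v|$ is at most $C$.

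Divide $[0,1]$ into equal cells $I$ of length about $\mu/\Lambda$. We have $|\xi_v|\le1/\rho$ and $n|I|\rho\asymp\Lambda^2$. Apply Bernstein's inequality separately to the positive and negative scores. With probability $1-O(ne^{-c\Lambda^2})$, every cell then has total score at least $cn|I|$ and total absolute score at most $Cn|I|$.

It follows that every interval of length at least $\mu$ has total score at least $cn\mu$. An added observation lowers this by at most $1/\rho=o(n\mu)$. By the ladder principle, every interval of length $\mu$ in $[0,1]$ contains a *ladder index* $a$, meaning that $\sum_{v=a}^b\xi_v>0$ for all $a\le b\le m$.

*One step.* Fix a ladder index $a_0$ with time in $[s_0,s_0+\mu]$. Let $S_\sigma$ be the convex set of $x\in S$ such that $x_a\ge B(t_a)+\sigma$ at all ladder indices $a\ge a_0$. Its members satisfy

$$x_v\ge B(t_v)+\sigma-\mu'\qquad(v\ge a_0).\tag{11}$$

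It suffices to prove that $y=M_\beta(x)\in S_{\sigma-\rho}$ whenever $x\in S_\sigma$ and $\phi(x)>-\infty$.

Suppose instead that $z=y_a<B(t_a)+\sigma-\rho$ at a ladder index $a\ge a_0$. Then $z<1$. Let $b$ be the last index with $y_b=z$. For $a\le v\le b$, the numbers $h_v=x_v-z$ are nondecreasing and exceed $\rho$. Since $\beta\le1$, Lemma 1 implies

$$\sum_{v=a}^b(g_v+w_vh_v)\le0.\tag{12}$$

We claim that

$$g_v+w_vh_v\ge\omega(h_v)\,\xi_v,\qquad\text{where }\omega(h)=\min(1,\lambda/h).\tag{13}$$

Write $h=h_v$ and $q=q_v$, and let $\Delta$ be the argument of $R$ or $L$ in $\xi_v$.

Let $v$ be a right endpoint. The claim is trivial if $\xi_v=0$. Otherwise $q\le h+\Delta$. This follows from (11) for a linking observation, and from $\sigma\le\eta$ for a left censored one. Thus

$$g_v+w_vh=\frac{q+h}{q^2}\ge\frac{\Delta+2h}{(\Delta+h)^2}.$$

The last expression decreases in $h$, equals $R(\Delta)$ at $h=\lambda$, and increases after multiplication by $h$. So it is at least $\omega(h)R(\Delta)$.

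Let $v$ be a left endpoint. Then $q+h\ge\Delta$. This follows from (11) and $h>\rho$ for a linking observation, and from $\sigma\le\eta$ for a right censored one. Thus

$$-(g_v+w_vh)=\frac{q-h}{q^2}\le\min\Big(\frac1{q+h},\frac1{4h}\Big)\le\omega(h)L(\Delta).$$

This proves (13). The factors $\omega(h_v)$ are positive and nonincreasing, and $a$ is a ladder index. Summation by parts gives $\sum_{v=a}^b\omega(h_v)\xi_v>0$, which contradicts (12). □

## 5 Slow Convergence

We now show that a trap occurs, with probability at least $c\Lambda^{-6}$, near the beginning of the inspection period.

**Theorem 7** *Assume (A). Let $x_v^{(0)}=G(t_v)$, where $G\in C^1[0,1]$, $G(1)\le1$ and $G(0)<F(0)$. Suppose there is a barrier $B$ with $B(0)=G(0)$ and $B'\le G'$. For large $n$ there is an event of probability at least $c(\ln n)^{-6}$ on which*

$$\delta(x^{(k)})\ge c\,n^{2/3}(\ln n)^{-2}$$

*holds for*

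*(a) every admissible run of (2) with $\alpha_0\ge1/\ln n$, and all $k\le n^{2/3}(\ln n)^{-12}$;*

*(b) every admissible run of (3), and all $k\le n^{1/3}(\ln n)^{-8}$.*

*Consequently, for any tolerance $o(n^{2/3}(\ln n)^{-2})$ on the deficit, the expected number of iterations is at least $cn^{2/3}(\ln n)^{-18}$ in case (a), and at least $cn^{1/3}(\ln n)^{-14}$ in case (b).*

Only the first steplength is restricted in (a). All the line searches discussed after Lemma 2 meet that restriction for large $n$.

**Proof.** Put $u=n^{-1/3}\Lambda^{-2}$ and $\kappa=\Lambda^{-4}$. Since $\Gamma_B(0)>0$, we can fix small $\chi>0$ and $0<\gamma\le B(0)/2$ such that

$$\int_0^1p(0,s)\Big[\frac{F(0)}{(1+\chi)B(0)}-\frac{F(s)-F(0)}{(1-\chi)(B(s)-B(0))}-\gamma\Big]ds>0.\tag{14}$$

We take $\chi$ so small that $\tilde B=\chi B(0)+(1-\chi)B$ is also a barrier.

*Step 1: scores near the origin.* Let $\bar q_v$ be the probability under $B$ of the observation to which $v$ belongs. Call $x$ *regular at $v$* if $q_v(x)\ge(1-\chi)\bar q_v$ and, when $v$ is left censored, also $q_v(x)\le(1+\chi)\bar q_v$. In that case $g_v-\kappa w_v-\gamma\ge\zeta_v$, where

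$$\zeta_v=\frac{1\{v\text{ left censored}\}}{(1+\chi)\bar q_v}-\frac{1\{v\text{ a left endpoint},\ \bar q_v>\kappa\}}{(1-\chi)\bar q_v}-\gamma-\frac{2\kappa}{(1-\chi)^2\bar q_v^2}.$$

The factor 2 absorbs the gradient at left endpoints with $\bar q_v\le\kappa$. We claim that, with probability tending to one,

$$\sum_{s<t_v\le t}\zeta_v>0\qquad\text{for }s\in\{u/4,\,2u\}\text{ and }3s/2\le t\le\sqrt\kappa.\tag{15}$$

By (14) and continuity, the first three terms of $\zeta_v$ contribute at least $cnt$ to the mean of this sum. They are bounded by $C/\kappa$. The maximal inequality for empirical processes indexed by half-lines bounds their deviation from the mean by $O_P(\sqrt n/\kappa)=o_P(nu)$, uniformly in $t$.

For the last term, the probability that some linking interval is shorter than $1/n$ is $O(1/n)$. With such intervals omitted, $\sum_{t_v\le t}\bar q_v^{-2}$ has mean at most $Cnt\Lambda$. Apply Markov's inequality at $O(\Lambda)$ dyadic values of $t$. With probability $1-O(1/\Lambda)$, the sum is at most $nt\Lambda^3$ for all $t\ge u/4$. Since $\kappa\Lambda^3\to0$, (15) follows.

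*Step 2: the event.* Let $\epsilon\in(0,1)$ be a small constant. Let $A_i$ be the event that observation $i$ is linking, with

$$u<T_i<(1+\epsilon/3)u,\qquad(1+2\epsilon/3)u<U_i<(1+\epsilon)u.$$

Then $P(A_i)\ge c\epsilon^3u^3$. Let $\Omega_i$ be the event that the other $n-1$ observations have the following properties.

1. Lemma 6 holds for both $B$ and $\tilde B$, whatever observation $i$ is.
2. The inequalities (15) hold.
3. No linking observation has $T\le2u$ and $U\le\Lambda u$.
4. There are at least $cnu$ endpoints in $(u/2,u]$, at most $Cnu$ in $[0,2u]$, and at most $C\epsilon nu$ in $[u,(1+\epsilon)u]$. Here $c$ and $C$ do not depend on $\epsilon$.

The expected number of observations violating property 3 is $O(nu^3\Lambda^2)=o(1)$. So $P(\Omega_i)\to1$. The events $A_i$ and $\Omega_i$ are independent, and the events $A_i\cap\Omega_i$ are disjoint by property 3. Their union has probability at least $c\epsilon^3nu^3=c\epsilon^3\Lambda^{-6}$.

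We work on $A_i\cap\Omega_i$ and write $(l,r)$ for observation $i$. It is the linking observation with the smallest right endpoint. By (15) and the ladder principle, there are indices $a,a'$ with

$$u/4<t_a\le u/2,\qquad2u<t_{a'}\le3u,$$

such that the sums of $\zeta_v$ starting at either of them, with $l$ and $r$ omitted, stay positive up to time $\sqrt\kappa$. By property 4, $N=l-a\asymp nu$, and (6) holds once $\epsilon$ is fixed small enough. Moreover,

$$Q^{(0)}\le Cu,\qquad N(q^{(0)})^2\le C\Lambda^{-6},\qquad x_r^{(0)}\le B(0)+Cu.$$

*Step 3: a criterion for being loaded.* Since $G'\ge B'$ and $G(0)=B(0)$, the vector $x^{(0)}$ is regular at every $v$ with $t_v\le\sqrt\kappa$. So it is loaded. For large $n$, a later iterate is loaded provided that

$$B(0)-o(1)\le x_a\le x_r\le B(0)+o(1)\tag{16}$$

and

$$x_v-x_r\ge(1-\chi)(B(t_v)-B(0))\qquad\text{whenever }t_v>\Lambda u.\tag{17}$$

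Indeed, consider the indices in $[a,r)$ other than $l$. Those that are left or right censored are regular by (16). The others are left endpoints of linking observations that end after $\Lambda u$, and they are regular by (17). The choice of $a$ then gives (7).

In both cases of the theorem, Lemma 6 gives

$$x_v^{(k)}\ge B(t_v)-k\rho-\mu'\qquad(t_v\ge\mu).\tag{18}$$

Since $k\rho\le\Lambda^{-6}$, this proves the lower bound in (16).

*Step 4: case (b).* Here $k\rho\le u$ and $e_k\le Cu$. Thus $2e_k+4Je_k^2/\gamma=O(\Lambda^{-6})<\kappa$. If the iterates before $x^{(k)}$ are loaded, Lemma 4 gives $x_r^{(k)}\le B(0)+Cu$. By (18),

$$x_v^{(k)}-x_r^{(k)}\ge B(t_v)-B(0)-Cu.$$

For $t_v>\Lambda u$ this implies (17). So $x^{(k)}$ is loaded, and the induction continues.

*Step 5: case (a).* Now $x_r$ may move much further than $u$. We compensate by showing that the first step opens a larger gap in front of it.

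Let $y=M_1(x^{(0)})$. We claim that $y_{a'}\ge B(0)+\kappa$. If not, let $b$ be the last index with $y_b=y_{a'}$. Lemma 6, applied to $y$, gives $B(t_b)\le B(0)+\kappa+\rho+\mu'$, so $t_b\le\sqrt\kappa$. For $a'\le v\le b$ we have $y_v-x_v^{(0)}\le\kappa$. Therefore

$$\sum_{v=a'}^b\big(g_v-w_v(y_v-x_v^{(0)})\big)\ge\sum_{v=a'}^b\zeta_v>0,$$

which contradicts Lemma 1.

Hence $x_v^{(1)}\ge B(0)+\alpha_0\kappa\ge B(0)+\Lambda^{-5}$ for $t_v\ge3u$. Average this bound and (18) with weights $\chi$ and $1-\chi$. We obtain

$$x_v^{(1)}\ge\tilde B(t_v)+\sigma\qquad(t_v\ge3u),\qquad\text{where }\sigma=\chi\Lambda^{-5}/2.$$

Since $k\rho\le\Lambda^{-6}$, Lemma 6 for $\tilde B$ gives

$$x_v^{(k)}\ge\tilde B(t_v)+\sigma/2\qquad(t_v\ge4u,\ k\ge1).\tag{19}$$

In Lemma 4 we now have $e_k\le C\Lambda^{-6}<\kappa$. If the iterates before $x^{(k)}$ are loaded, then

$$x_r^{(k)}\le B(0)+C\Lambda^{-6}\le B(0)+\sigma/2.$$

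Together with (19), this gives (16) and (17). So $x^{(k)}$ is loaded, and the induction continues.

*Step 6: the deficit.* In both cases $x_v^{(k)}\le G(0)+o(1)$ whenever $t_v\le u$, throughout the stated range of $k$. Since $G(0)<F(0)$, Lemma 3 applies to $[0,u]$ with $\pi_n\asymp u$. It gives $\delta(x^{(k)})\ge cnu$, outside an event of probability $e^{-cnu}=o(\Lambda^{-6})$. □

For the initial guess in Theorem 7, the smallest initial mass $p_0$ satisfies $E\ln(1/p_0)=O(\ln n)$. By (5), EM reaches deficit $n^{2/3}(\ln n)^{-3}$ in $O(n^{1/3}(\ln n)^4)$ iterations on average. At this accuracy and from the same guess, the CM algorithm with any of the usual line searches is slower on average by a factor of at least $n^{1/3-o(1)}$.

Theorem 7 bounds the mean number of iterations. We have not proved that slow convergence is typical under (A), nor that the exponents $2/3$ and $1/3$ are optimal. Unlike Theorem 5, it does not cover the equally spaced guess, for which $G(0)=0$. Both theorems concern the unreduced algorithms (2) and (3), and neither applies to hybrids that insert EM steps.
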